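# Advertise in a Few Waves: The Price of Simple Schedules on Undirected Consensus Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** When opinions follow consensus dynamics on a network of $n$ agents, an optimal campaign uses each advertising channel in waves, and the known general bound on their number is linear in $n$. We ask how much these waves are worth. We consider undirected networks, nonnegative channel gains, a linear objective, concave costs, constant rate limits, and a horizon of at least $4\ln(2n)$ relaxation times. In this setting, allowing only $k$ waves per channel reduces the return by a factor of $\Theta(\max\{1,(\ln n)^{1/4}/\sqrt k\})$ in the worst case. For $1/n\le\varepsilon\le1/2$, the number of waves per channel that guarantees a fraction $1-\varepsilon$ of the optimum is $\Theta(\sqrt{\ln n}\,\ln^{3/2}(1/\varepsilon))$. For linear costs, campaigns that never lower their spending rate lose a worst-case factor asymptotic to $\sqrt{\ln n/(2\pi)}$. Finally, the loss from using few waves can be polynomial in $n$ if influence is directed, if gains can be negative, or if the horizon is short.

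## I. Introduction

Advertising is bought in flights. Each flight has to be negotiated, produced and scheduled, so a campaign prefers a calendar with few of them. Word of mouth pulls the other way: a message reaches different voters after different delays, and each delay suggests a different day on which to send it.

Eshghi et al. [1] studied this timing problem for opinions that follow linear consensus dynamics. They showed that, under a nondegeneracy condition, each channel of an optimal campaign alternates between full effort and rest, with at most $n-1$ switches. For a linear objective, the waves are the periods in which a channel's *cost-effectiveness* curve lies above a water-line.

A count of switches does not tell an advertiser what is lost by ignoring them. If the optimal calendar has a thousand waves, could the best single wave earn only a thousandth as much? The answer depends on how many narrow hills of comparable value a cost-effectiveness curve can have. The curve is a sum of $n$ exponentials with coefficients of both signs, and the spectrum of the network alone does not rule out such a loss.

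*Contributions:* We determine the worst-case loss for undirected networks, nonnegative gains, linear objectives, constant rate limits and long horizons. The bounds depend on the network only through $n$. They do not depend on the budget or on the number of channels.

- A single wave per channel earns an $\Omega((\ln n)^{-1/4})$ fraction of the optimum. The guarantee grows like the square root of the number of waves until it reaches a constant (Theorem 1).
- Beyond that point the loss falls quickly. For $1/n\le\varepsilon\le1/2$, order $\sqrt{\ln n}\,\ln^{3/2}(1/\varepsilon)$ waves achieve relative loss $\varepsilon$ (Theorem 2).
- With linear costs, every campaign can be replaced by one whose rates never decrease and which moves each agent at least $(1-o(1))\sqrt{2\pi/\ln n}$ times as far (Theorem 3).

We construct networks that match the first two bounds up to constant factors, and the third including its constant.

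## II. Literature Review

The question touches several areas, which we take in turn.

*Budget allocation over networks.* The closest work is [1]. Besides the bound $n-1$, it gives an instance-dependent spectral count of switches and finds this count to be small in simulations. It also reports a 26% advantage over static heuristics on one data set. Morărescu et al. [2] allocate a budget over agents and a given sequence of campaigns. To our knowledge, the worst-case loss from limiting the number of waves has not been determined before.

*Pulsing in marketing.* Whether pulsed spending beats even spending is a classical question [3], [4]. In that literature the advantage comes from the shape of an aggregate response function. Here the response is linear, and timing matters because of delays in the network.

*Time regularity of diffusion.* Norris, Peres and Zhai [5] showed that a random walk on an $n$-vertex graph first hits a given vertex at time $t$ with probability $O(\ln n/t)$. Their examples reach order $\sqrt{\ln n}/t$, so the scale $\sqrt{\ln n}$ already appears there. Sağlam [6] proved that measured heat is nearly log-convex in discrete time and conjectured a continuous-time analogue [6, Conj. 6.1]. Our Lemma 1 is an estimate of that kind. Its proof is Davies's method of exponential weights [7], with the weight taken from a Schrödinger bridge (see [8] for the dependence of such bridges on time). We prove the lemma because we need it, and we claim novelty only for the scheduling results.

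*Approximation on geometric meshes.* Approximating parabolic evolutions by polynomials on a geometric time mesh is standard [9]. With analyticity alone, that approach calls for degree of order $\ln(n/\varepsilon)$ on each cell. Theorem 2 uses positivity to obtain fewer than $\ln n$ waves in total when $\varepsilon$ is fixed and $n$ is large.

## III. System Model Description

We recall the model of [1] (§III-A to §III-D), add two assumptions (§III-E), and state the problem (§III-F).

### A. Notation

| Symbol | Meaning |
|---|---|
| $n\ge3$, $m$ | numbers of agents and channels |
| $a_{ij}=a_{ji}\ge0$ | edge weights of a connected graph |
| $\mathbf L$, $\ 0=\xi_1<\xi_2\le\dots\le\xi_n$ | its Laplacian and the eigenvalues of $\mathbf L$ |
| $\mathbf b_i$ | gains of channel $i$ (column $i$ of $\mathbf B$) |
| $T$, $r$ | terminal time and budget |
| $s=T-t$ | the *lag*, or time remaining |

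The letters $c$ and $C$ denote positive absolute constants that may change from line to line. We write $\mathrm i=\sqrt{-1}$.

### B. Dynamics

The opinions obey $\dot{\mathbf x}=-\mathbf L\mathbf x+\mathbf B\mathbf u+\mathbf e(t)$, where the drift $\mathbf e$ is given. Relative to not advertising, a control $\mathbf u$ shifts the terminal opinions by
$$\Delta(\mathbf u)=\sum_{i=1}^m\int_0^T u_i(T-s)\,e^{-s\mathbf L}\mathbf b_i\,ds .$$

### C. Admissible Control Strategies

A piecewise continuous control is *feasible* if $0\le u_i\le u_i^{\max}$ and $\sum_i\int_0^Tc_i(u_i)\,dt\le r$. The limits $u_i^{\max}$ are constant in time. Each cost $c_i$ is increasing and concave, with $c_i(0)=0$.

**Definition 1.** A control has *$k$ waves* if each $u_i$ equals $u_i^{\max}$ on a union of at most $k$ intervals and is zero elsewhere. It is a *ramp* if each $u_i$ is nondecreasing in $t$.

### D. Objective

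Given nonzero weights $\mathbf p\ge0$, the *return* of a control is
$$W(\mathbf u)=\langle\mathbf p,\Delta(\mathbf u)\rangle=\sum_i\int_0^Tu_i(T-s)h_i(s)\,ds,\qquad h_i(s)=\langle\mathbf p,e^{-s\mathbf L}\mathbf b_i\rangle .$$
Up to the price of the channel, $h_i$ is the cost-effectiveness curve of [1], written as a function of the lag. Let $W^*$, $W_k$ and $W_{\rm ramp}$ be the suprema of $W$ over all feasible controls, those with $k$ waves, and ramps, respectively.

### E. Technical Assumptions

**Assumption 1.** All entries of $\mathbf B$ are nonnegative.

**Assumption 2.** $T\ge4\ln(2n)/\xi_2$.

The first excludes advertisements that repel part of their audience. The second is a quantitative form of the long-campaign regime in which [1] recommends spreading first and targeting later. Section VI shows that neither can simply be dropped.

### F. Problem Statement

Taking the supremum over all $n$-agent instances that satisfy both assumptions and have $W^*>0$, we wish to determine
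$$R(n,k)=\sup\frac{W^*}{W_k},\qquad k^*(n,\varepsilon)=\min\Big\{k\ge1:\ R(n,k)\le\frac1{1-\varepsilon}\Big\}.$$

## IV. Results

We first reduce the problem to one channel and state two regularity lemmas (§IV-A). We then treat few waves (§IV-B), near-optimal campaigns (§IV-C) and ramps (§IV-D). The proofs are in the appendices.

### A. Preliminaries

Let $\mathbf u$ be feasible, and put $\rho_i=\int_0^Tu_i\,dt/u_i^{\max}$. By concavity, $u_i$ costs at least $\rho_ic_i(u_i^{\max})$. We may therefore replace $u_i$ by any on/off schedule with on-time at most $\rho_i$, and we may do so for each channel separately.

So fix one channel, with gains $\mathbf b\ne0$ and $0<\rho\le T$. Rescale so that $u^{\max}=1$ and $\|\mathbf p\|_2=\|\mathbf b\|_2=1$, and let $h(z)=\langle\mathbf p,e^{-z\mathbf L}\mathbf b\rangle$ for complex $z$. For functions on $[0,\infty)$, define the norm
$$\|\phi\|_\rho=\sup\Big\{\int_0^\infty u|\phi|\,ds:\ 0\le u\le1,\ \int_0^\infty u\,ds\le\rho\Big\}.$$
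The channel returns at most $V=\|h1_{[0,T]}\|_\rho$. Let $V_k$ be the largest integral of $h$ over a union of $k$ intervals in $[0,T]$ with total length at most $\rho$. For upper bounds on $R(n,k)$, it suffices to bound $V/V_k$.

Put $h_\infty=\|\mathbf p\|_1\|\mathbf b\|_1/n\ge1/n$. Since $|h(s)-h_\infty|\le e^{-\xi_2s}$, Assumption 2 gives
$$\tfrac12h_\infty\le h(s)\le\tfrac32h_\infty\quad(s\ge T/4),\qquad\qquad\rho h_\infty\le\tfrac83V_1. \tag{1}$$
The last inequality follows by using the interval of lags $[T-\rho,T]$.

**Lemma 1.** For $s>0$, $|\theta|<\pi/2$ and real $\tau$,
$$|h(se^{\mathrm i\theta})|\le h(s)^{\cos\theta},\qquad\qquad\sqrt{h(se^\tau)h(se^{-\tau})}\ge h(s)^{\cosh\tau}. \tag{2}$$

By (1), a hill much lower than $1/n$ cannot compete with advertising early. By (2), a hill of height at least $1/n$ at lag $s$ has width at least of order $s/\sqrt{\ln n}$. The next lemma gives this fact in the form we use. Let $A_\delta\phi(s)$ be the mean of $\phi$ over $[s-\delta s,\,s+\delta s]$.

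**Lemma 2.** Let $K\ge\ln n$, $g=h+e^{-K}$ and $0<\delta\le1/2$. Then:

1. $|h(z)|\le16e^{2K\delta^2}A_\delta g(s)$ whenever $s>0$ and $|z-s|\le\delta s/2$.
2. $\|A_\delta\phi\|_\rho\le2\|\phi\|_\rho$ for every $\phi$.
3. $g\le h1_{[0,T]}+\frac52h_\infty$, and hence $\|g\|_\rho\le8V$.

### B. The Value of $k$ Waves

**Theorem 1.** For all $n\ge3$ and $k\ge1$,
$$c\,\max\Big\{1,\frac{(\ln n)^{1/4}}{\sqrt k}\Big\}\le R(n,k)\le C\,\max\Big\{1,\frac{(\ln n)^{1/4}}{\sqrt k}\Big\}.$$
The lower bound holds already for one channel with a linear cost.

**Remark 1.** The fourth root comes from a balance. Suppose the optimum uses $M$ evenly spaced hills of width $w$ at lags between 1 and 2. With $k$ waves, the advertiser can pick $k$ hills and earn a fraction $k/M$ of the optimum. Alternatively, it can run through hills and valleys alike and earn a fraction of about $Mw$. The worst case is $M\approx\sqrt{k/w}$, and $w$ can be as small as $1/\sqrt{\ln n}$ in order.

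### C. Near-Optimal Campaigns

**Theorem 2.** For all $n\ge3$ and $0<\varepsilon\le1/2$,
$$k^*(n,\varepsilon)\le C\sqrt{\ln(n/\varepsilon)}\;\ln^{3/2}(1/\varepsilon).$$
If also $\varepsilon\ge1/n$, then
$$k^*(n,\varepsilon)\ge c\sqrt{\ln n}\;\ln^{3/2}(1/\varepsilon),$$
already for one channel with a linear cost. In this range the two bounds agree up to a constant factor.

**Remark 2.** The exponent $3/2$ has two sources. Order $\ln(1/\varepsilon)$ octaves of the lag need careful treatment. Each octave can hold order $\sqrt{\ln n\cdot\ln(1/\varepsilon)}$ ripples that are deep enough to matter.

### D. Campaigns Without Waves

For ramps, the comparison holds agent by agent and the leading constant can be identified.

**Theorem 3.** Suppose the costs are linear and Assumptions 1 and 2 hold. There is a sequence $\Gamma_n=(1+o(1))\sqrt{\ln n/(2\pi)}$ with the following properties.

1. For every feasible $\mathbf u$ there is a feasible ramp $\tilde{\mathbf u}$ such that $\Delta(\tilde{\mathbf u})\ge\Delta(\mathbf u)/\Gamma_n$ in every coordinate. The ramp depends only on $\mathbf u$, $n$, $T$ and the rate limits.
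2. There are $n$-agent instances with one channel for which $W^*\ge(1-o(1))\,\Gamma_nW_{\rm ramp}$.

**Remark 3.** Part 1 does not involve $\mathbf p$. If the budget and the rate limits are multiplied by $\Gamma_n$, a ramp matches any campaign under every increasing objective, including the sigmoid vote count of [1].

## V. Worst-Case Networks

In this section we build the networks used for the lower bounds. Here $\mathbf p$ and $\mathbf b$ are no longer normalized. Each example has one channel, with $u^{\max}=1$ and $c_1(u)=u$.

Let $\mathbf L_0$ be a Laplacian on $N$ vertices. Adding an edge of weight $\kappa/N$ between every pair of vertices turns $e^{-s\mathbf L_0}$ into
$$e^{-\kappa s}e^{-s\mathbf L_0}+(1-e^{-\kappa s})\,\mathbf 1\mathbf 1^{T}/N. \tag{3}$$

Put $\varphi(x)=4\cdot2^{-x}(1-2^{-x})$ and $\nu(y)=\min\{y^2,|y|\}$. The nonnegative function $-\ln\varphi$ vanishes only at $x=1$, where its second derivative is positive. It grows like $|\ln x|$ at zero and linearly at infinity. Therefore
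$$\varphi(x)\le e^{-c\nu(\ln x)},\quad\varphi(x)\le e^{-c\nu(x-1)}\quad(x>0),\qquad\varphi(x)\ge e^{-C\ln^2x}\quad(|\ln x|\le1). \tag{4}$$

**Lemma 3.** Let $d=\lfloor\frac1{12}\log_2n\rfloor\ge1$ and $M\le n^{1/4}$. For any $\alpha_1,\dots,\alpha_M>0$ and $t_1,\dots,t_M>0$, there are a connected undirected network on $n$ agents and vectors $\mathbf p,\mathbf b\ge0$ such that
$$\sup_{s\ge0}\Big|h(s)-\sum_j\alpha_j\varphi(s/t_j)^d\Big|\le3n^{-1/2}\sum_j\alpha_j .$$

*Proof.* Take $M$ disjoint blocks of $N=\lfloor n/M\rfloor\ge n^{3/4}/2$ agents. In block $j$, place a $d$-dimensional cube with edge weights $\ln2/(2t_j)$, and let $x_j,y_j$ be opposite corners. Add a complete graph on the block, with $\kappa=d\ln2/t_j$. By (3), the $(x_j,y_j)$ entry of the heat kernel is
$$8^{-d}\varphi(s/t_j)^d+(1-2^{-ds/t_j})/N .$$
Let $\mathbf b$ be the indicator of $\{x_1,\dots,x_M\}$. Let $\mathbf p$ equal $8^d\alpha_j$ at $y_j$ and zero elsewhere.

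Finally, connect the network by adding a complete graph on all $n$ agents, with a small parameter $\kappa$. Since $8^d/N\le2n^{-1/2}$ and $8^dM/n\le n^{-1/2}$, (3) shows that $h$ is within $2n^{-1/2}\sum_j\alpha_j$ of $e^{-\kappa s}\sum_j\alpha_j\varphi(s/t_j)^d$. Because $\varphi$ vanishes at infinity, the effect of the factor $e^{-\kappa s}$ tends to zero uniformly as $\kappa\to0$. ∎

The next lemma makes Remark 1 precise.

**Lemma 4.** Let $d,k$ be positive integers with $G=(\sqrt d/k)^{1/2}\ge4$. Put $M=\lceil kG\rceil$ and $t_j=1+j\lfloor d/M\rfloor/d$ for $1\le j\le M$. Suppose that $T\ge3$, that $h\ge c$ on each interval $[t_j,t_j+d^{-1/2}]$, and that
$$h(s)\le C\sum_je^{-cd\,\nu(s-t_j)}+CM/\sqrt d\qquad(0\le s\le T).$$
Then the budget $r=M/\sqrt d$ gives $W^*\ge cGW_k$.

*Proof.* We have $M\le2\sqrt d/G\le\sqrt d/2$. The points $t_j$ lie in $[1,2]$ and are at least $1/(2M)\ge d^{-1/2}$ apart. Advertising on the $M$ given intervals shows that $W^*\ge cr$.

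If an interval $I$ has length $1/(2M)$, its translates $I-t_j$ do not overlap. The sum in the hypothesis therefore has integral over $I$ at most $\int_{\mathbb R}e^{-cd\nu}\le C/\sqrt d$. A feasible schedule with $k$ waves is covered by at most $k+2Mr$ such intervals. Hence
$$W_k\le C(k+Mr)/\sqrt d=Cr\,(k/M+M/\sqrt d)\le Cr/G.\qquad∎$$

## VI. Asymmetric Weights, Short Horizons and Negative Gains

The model of [1] also allows certain directed networks, arbitrary horizons and gains of either sign. In each case, waves can be far more valuable.

**Proposition 1.** For every $k\ge1$:

1. There is an instance on a directed path, with $\mathbf B\ge0$ and arbitrarily large $T$, such that $W^*\ge cn^{1/4}k^{-1/2}W_k$.
2. If only Assumption 2 is dropped, then for infinitely many $n$ there is an instance with $W^*\ge cn^{1/16}k^{-1/2}W_k$.
3. If only Assumption 1 is dropped, then for every $\eta>0$ there is an instance with $W^*\ge\lfloor n/2\rfloor-\eta$ and $W_k\le k$.

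*Proof.* In the first two parts we use the notation of Lemma 4. We may assume $G\ge4$, since otherwise the claims follow from $W^*\ge W_k$.

1) Number the agents $0,\dots,n-1$, and let $d=\lfloor n/2\rfloor-1$. Each agent $i\ge1$ listens only to agent $i-1$, with weight $d$. The channel reaches only agent 1. Put $D_j=dt_j$, and give objective weight $\sqrt d$ to each agent $D_j+1$. Then
$$h(s)=\sum_j\sqrt d\;e^{-ds}(ds)^{D_j}/D_j!\,. \tag{5}$$
By Stirling's formula, the $j$th term is within constant factors of $(xe^{1-x})^{D_j}$, where $x=s/t_j$. Lemma 4 applies.

2) Take $2d+1$ cliques with $N=d^3$ vertices each and edge weights $1/N$. Mark a vertex $x_j$ in the $j$th clique, and join consecutive marked vertices with weight $\eta$. By Duhamel's expansion, as $\eta\to0$,
$$\eta^{-D}(e^{-s\mathbf L})_{x_1,x_{D+1}}\to f^{*(D+1)}(s)\quad\text{uniformly on }[0,3d],\qquad f(s)=e^{-s}+\frac{1-e^{-s}}N .$$
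Replace the factors of this convolution by $e^{-s}$ one at a time. For $D\le2d$, the limit then differs from $e^{-s}s^D/D!$ by at most $(D+1)N^{-1}(1+3d/N)^D\le Cd^{-2}$.

Now multiply all weights by $d$ and take $T=3$. Let the channel reach $x_1$, and give weight $\sqrt d\,\eta^{-D_j}$ to $x_{D_j+1}$. For small $\eta$, the resulting curve is within $CMd^{-3/2}$ of (5). For large $d$, Lemma 4 applies, with $n=(2d+1)d^3$.

3) Superpose complete graphs on the sets $\{1,\dots,j\}$, with weights $w_j>0$, for $2\le j\le n$. The nonzero eigenvalues are the sums $\sum_{l\ge j}lw_l$, so any values $0<\xi_2<\dots<\xi_n$ can be obtained. Choose $\mathbf p>0$ orthogonal to no eigenvector. Then choose a signed $\mathbf b$ so that $h(s)=\sum_{j\ge2}(-1)^j\xi_je^{-\xi_js}$.

The alternating sum $\sum_{j\ge2}(-1)^je^{-\xi_js}$ lies in $[0,1]$, so each wave earns at most 1. As the ratios $\xi_{j+1}/\xi_j$ grow, the probability densities $\xi_je^{-\xi_js}$ concentrate on disjoint sets. Hence $\int_0^\infty\max\{h,0\}\,ds\to\lfloor n/2\rfloor$. Take $r=T$ large. ∎

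## VII. Summary and Discussion

We asked what an advertiser loses by using a simple calendar. For undirected networks with nonnegative gains, a linear objective, constant rate limits and a long horizon, the worst cases are as follows.

| Schedule on each channel | Worst-case guarantee |
|---|---|
| Ramp (linear costs) | loses a factor $(1+o(1))\sqrt{\ln n/(2\pi)}$ |
| $k\le\sqrt{\ln n}$ waves | loses a factor $\Theta((\ln n)^{1/4}/\sqrt k)$ |
| $\Theta(\sqrt{\ln n}\,\ln^{3/2}(1/\varepsilon))$ waves, $1/n\le\varepsilon\le1/2$ | needed and sufficient for a fraction $1-\varepsilon$ |

In this linear setting, a gain from timing that is polynomial in $n$ therefore requires one-way influence, backlash, or a horizon shorter than in Assumption 2.

The constants in Theorems 1 and 2 are not optimized, so these theorems describe growth rates and are not numerical guidance for small networks. Our worst-case networks are weighted, and we have not determined the worst case for unweighted graphs. We also leave open whether the exponent in Proposition 1.1 is sharp.

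## References

[1] S. Eshghi, V. M. Preciado, S. Sarkar, S. S. Venkatesh, Q. Zhao, R. D'Souza and A. Swami, "Spread, then target, and advertise in waves: Optimal budget allocation across advertising channels," arXiv:1702.03432.

[2] I.-C. Morărescu, V. S. Varma, L. Buşoniu and S. Lasaulce, "Space-time budget allocation policy design for viral marketing," arXiv:2011.08639.

[3] M. W. Sasieni, "Optimal advertising expenditure," *Management Science*, vol. 18, 1971.

[4] V. Mahajan and E. Muller, "Advertising pulsing policies for generating awareness for new products," *Marketing Science*, vol. 5, 1986.

[5] J. Norris, Y. Peres and A. Zhai, "Surprise probabilities in Markov chains," arXiv:1408.0822.

[6] M. Sağlam, "Near log-convexity of measured heat in (discrete) time and consequences," arXiv:1808.06717.

[7] E. B. Davies, *Heat Kernels and Spectral Theory*. Cambridge University Press, 1989.

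[8] G. Conforti and L. Tamanini, "A formula for the time derivative of the entropic cost and applications," arXiv:1912.10555.

[9] D. Schötzau and C. Schwab, "Time discretization of parabolic problems by the hp-version of the discontinuous Galerkin finite element method," *SIAM J. Numer. Anal.*, vol. 38, 2000.

[10] J. Keilson, "Log-concavity and log-convexity in passage time densities of diffusion and birth-death processes," *J. Appl. Probab.*, vol. 8, 1971.

## Appendix A: Proof of Lemma 1

**Complex lags.** By continuity, we may assume that $\mathbf p$ and $\mathbf b$ are strictly positive. For $0\le t\le s$, define
$$\mathbf f(t)=e^{-t\mathbf L}\mathbf b,\qquad\mathbf g(t)=e^{-(s-t)\mathbf L}\mathbf p,\qquad\psi_i=\tfrac12\ln(f_i/g_i),\qquad\mu_i=\sqrt{f_ig_i}.$$
Write $\eta_{ij}=\psi_j-\psi_i$ and $l_{ii}=\sum_ja_{ij}$. Differentiation gives
$$l_{ii}+\dot\psi_i=\frac12\sum_ja_{ij}\Big(\frac{f_j}{f_i}+\frac{g_j}{g_i}\Big)=\sum_ja_{ij}\frac{\mu_j}{\mu_i}\cosh\eta_{ij}. \tag{6}$$

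Let $\beta=\cos\theta$ and $y_i(t)=e^{-\beta\psi_i(t)}\big(e^{-te^{\mathrm i\theta}\mathbf L}\mathbf b\big)_i$. Then
$$\dot y_i=-(\beta\dot\psi_i+e^{\mathrm i\theta}l_{ii})\,y_i+\sum_ja_{ij}e^{\beta\eta_{ij}+\mathrm i\theta}y_j .$$
Using $a_{ij}=a_{ji}$, we obtain
$$\frac12\frac d{dt}\|\mathbf y\|_2^2=-\beta\sum_i(l_{ii}+\dot\psi_i)|y_i|^2+\sum_{i,j}a_{ij}\cosh(\beta\eta_{ij}+\mathrm i\theta)\,\bar y_iy_j .$$
Since $0<\beta\le1$,
$$|\cosh(\beta\eta+\mathrm i\theta)|^2=\beta^2+\sinh^2(\beta\eta)\le\beta^2\cosh^2\eta .$$
Also $2|y_i||y_j|\le|y_i|^2\mu_j/\mu_i+|y_j|^2\mu_i/\mu_j$. By (6), the double sum is at most $\beta\sum_i(l_{ii}+\dot\psi_i)|y_i|^2$. Hence $\|\mathbf y(s)\|_2\le\|\mathbf y(0)\|_2$.

Now $h(se^{\mathrm i\theta})=\sum_ip_ie^{\beta\psi_i(s)}y_i(s)$, so the Cauchy–Schwarz inequality gives
$$|h(se^{\mathrm i\theta})|^2\le\sum_ip_i^2\Big(\frac{f_i(s)}{p_i}\Big)^\beta\cdot\sum_ib_i^2\Big(\frac{g_i(0)}{b_i}\Big)^\beta\le h(s)^{2\beta}.$$
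The last step is Jensen's inequality, together with $\sum_ip_if_i(s)=\sum_ib_ig_i(0)=h(s)$.

**Real lags.** The graph is connected, so $h(s)>0$ for $s>0$. Thus $\phi(\zeta)=-\ln h(e^\zeta)$ is analytic near the real axis. We have just shown that $\operatorname{Re}\phi(\tau+\mathrm i\theta)\ge\phi(\tau)\cos\theta$. Comparing the terms of order $\theta^2$ gives $\phi''\le\phi$.

The even function $F(\tau)=\phi(\ln s+\tau)+\phi(\ln s-\tau)$ therefore satisfies $F''\le F$. For $\tau\ge0$,
$$F(\tau)=F(0)\cosh\tau+\int_0^\tau\sinh(\tau-\sigma)\,(F''-F)(\sigma)\,d\sigma\le F(0)\cosh\tau .$$
This is the second inequality in (2). ∎

## Appendix B: Proof of Lemma 2

1) Since $g\ge e^{-K}$, Lemma 1 gives $|h(te^{\mathrm i\theta})|\le g(t)^{\cos\theta}\le e^{K\theta^2/2}g(t)$. The disc of radius $\delta s/2$ about $z$ lies in the region $\{te^{\mathrm i\theta}:|t-s|\le\delta s,\ |\theta|\le2\delta\}$. By the mean value property, in polar coordinates,
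$$|h(z)|\le\frac4{\pi\delta^2s^2}\cdot4\delta\,e^{2K\delta^2}\cdot\frac{3s}2\cdot2\delta s\,A_\delta g(s)\le16e^{2K\delta^2}A_\delta g(s).$$

2) The function $A_\delta\phi$ is an average of dilates $\phi(\lambda\,\cdot)$ with $\lambda\ge1/2$. A change of variables replaces a test function $u$ by $\lambda^{-1}u(\cdot/\lambda)$, which has the same integral and height at most 2.

3) This follows from (1) and $e^{-K}\le1/n\le h_\infty$. ∎

## Appendix C: Proof of Theorem 1

**Upper bound.** Put
$$K=\ln n,\qquad G=\lceil K^{1/4}k^{-1/2}\rceil,\qquad\delta=\frac1{4\sqrt K},\qquad S=4G\rho,\qquad\ell=\frac\rho{kG}.$$
Since $kG^2\ge\sqrt K$, we have $\ell\le\delta S$.

The lags below $S$ are covered by $4G$ intervals of length $\rho$. They contribute at most $4GV_1$ to $V$.

For the remaining lags, divide $[0,\infty)$ into cells of length $\ell$. On each cell, let $\bar h$ equal the mean of $h1_{[0,T]}$ over that cell. Then $\|\bar h\|_\rho$ is the sum of the $kG$ largest cell integrals. Splitting these cells into $G$ groups of $k$ shows that $\|\bar h\|_\rho\le GV_k$.

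If $s\ge S$, every cell that meets $[s-\delta s,s+\delta s]$ lies in $[s-2\delta s,s+2\delta s]$. Parts 1 and 3 of Lemma 2 therefore give
$$h(s)\le16e^{1/8}\big(2A_{2\delta}\bar h(s)+\tfrac52h_\infty\big).$$
By part 2 of the lemma and (1), these lags contribute at most $C(GV_k+V_1)$. Thus $V\le CGV_k$.

**Lower bound.** Since $R(n,k)\ge1$, we may assume that $n$ is large and that $(\sqrt d/k)^{1/2}\ge4$, with $d$ as in Lemma 3. Apply Lemma 3 with $\alpha_j=1$ and the points $t_j$ of Lemma 4. Choose $T\ge3$ satisfying Assumption 2. By (4), the hypotheses of Lemma 4 hold, so $W^*\ge cd^{1/4}k^{-1/2}W_k$. ∎

## Appendix D: Proof of Theorem 2

**Upper bound.** We approximate $h$ by a piecewise polynomial $\tilde h$ and then apply water-filling to $\tilde h$. Let $0<\eta\le1/8$, $\Lambda=\ln(1/\eta)$ and $K=\ln n+4\Lambda$.

Suppose $0<\delta\le1/2$, $0<\kappa\le1/2$ and $a\le s\le a+\kappa\delta a/4$. The disc of radius $\delta a/4$ about $a$ lies within distance $\delta s/2$ of $s$. By Lemma 2 and Cauchy's estimates, the Taylor polynomial $P$ of $h$ at $a$ of degree $Q-1$ satisfies
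$$|h(s)-P(s)|\le32\,\kappa^Qe^{2K\delta^2}A_\delta g(s). \tag{7}$$
We use (7) on two ranges of lags, each truncated at $T$.

**I)** On $[\eta\rho,\rho/\eta]$, take $\delta=\sqrt{\Lambda/K}$, $\kappa=1/2$ and $Q=\lceil5\Lambda\rceil$. Cover this range by consecutive cells $[a,a(1+\delta/8)]$. At most $C\Lambda/\delta$ cells are needed. On each cell let $\tilde h=P$. Since $2^{-5\Lambda}e^{2\Lambda}\le\eta$, the error is at most $32\eta A_\delta g$.

**II)** On $[\rho/\eta,T]$, use cells $[a,a+\rho/\sqrt K]$ and let $\tilde h=h(a)$ on each. Here (7) applies with $\delta'=K^{-1/2}$ in place of $\delta$, with $\kappa=4\eta$, and with $Q=1$. The error is at most $128e^2\eta A_{\delta'}g$.

By parts 2 and 3 of Lemma 2, there is an absolute constant $C_0\ge2$ such that
$$\|(h-\tilde h)1_{[\eta\rho,T]}\|_\rho\le C_0\eta V. \tag{8}$$

Let $E\subset[\eta\rho,T]$ maximize $\int_E\tilde h$ among sets of measure $(1-\eta)\rho$. We take $E$ to be a superlevel set of $\tilde h$, breaking ties among constant cells from left to right. In each cell of range I, $E$ consists of at most $Q$ intervals. In range II, $E$ uses at most $\sqrt K$ cells of full length and at most two other intervals. Hence $E\cup[0,\eta\rho]$ has measure $\rho$, and its number of intervals is at most
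$$CQ\Lambda/\delta+\sqrt K+3\le C\Lambda^{3/2}\sqrt K .$$

It remains to bound the return of this schedule. Let $u$ be a function of the lag on $[0,T]$, with $0\le u\le1$ and $\int u\le\rho$. On $[\eta\rho,T]$, increase $(1-\eta)u$ to a function $u'\le1$ with integral exactly $(1-\eta)\rho$. Then $\int_E\tilde h\ge\int u'\tilde h$. Two applications of (8) give
$$\int_Eh\ \ge\ (1-\eta)\int_{\eta\rho}^Tuh-2C_0\eta V .$$
Adding the wave $[0,\eta\rho]$ and taking the supremum over $u$, we obtain a return of at least $(1-\eta-2C_0\eta)V$. The choice $\eta=\varepsilon/(1+2C_0)$ completes the proof.

**Lower bound.** Let $1/n\le\varepsilon\le1/2$ and $q=\lfloor\frac1{24}\ln(1/\varepsilon)\rfloor$. If $n$ is bounded, the claim is trivial. If $q<4$, it follows from Theorem 1, because $R(n,k^*)\le2$. So assume that $n$ is large and $q\ge4$. With $d$ as in Lemma 3, we have $q\le d$ and $e^{-3q}\ge n^{-1/8}$.

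*Step 1: a high frequency that survives smoothing.* Let $\Phi(\tau)=\varphi(e^\tau)^d$, and let $Z$ be a random variable with density $\Phi/\int\Phi$. By (4), $\int\Phi\ge c/\sqrt d$. Integrating the first bound in (4), and using $q\le d$, gives
$$\mathbb E|Z|^q\le\big(C_1\sqrt{q/d}\big)^q,\qquad\qquad\mathbb P(|Z|\ge q)\le Ce^{-cdq}\le e^{-3q}/16, \tag{9}$$
for an absolute constant $C_1$.

Put $\Omega=\sqrt{qd}/(4eC_1)$. Interpolate $\chi(\omega)=\mathbb E\cos(\omega Z)$ at the $q$ nodes $\Omega(1+j/q)$, $1\le j\le q$. At $\omega=0$, the Lagrange remainder is at most $(2\Omega)^q\,\mathbb E|Z|^q/q!\le1/2$. The absolute values of the Lagrange coefficients at 0 sum to at most
$$\sum_{j=1}^q\frac{(2q)^{q-1}}{(j-1)!\,(q-j)!}=\frac{(4q)^{q-1}}{(q-1)!}\le\frac{(4e)^q}4 .$$
Since $\chi(0)=1$, some node $\omega\ge\Omega$ satisfies
$$a:=|\mathbb Ee^{\mathrm i\omega Z}|\ge|\chi(\omega)|\ge e^{-3q}.$$

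*Step 2: the network.* Define
$$H(\tau)=\frac1{\int\Phi}\int_{-2q}^{2q}(1+\cos\omega\sigma)\,\Phi(\tau-\sigma)\,d\sigma .$$
If the integral ran over all of $\mathbb R$, this would equal $1+a\cos(\omega\tau+\vartheta)$ for some phase $\vartheta$.

Divide $[-2q,2q]$ into $M=\lfloor n^{1/4}\rfloor$ equal cells with midpoints $\sigma_j$. Let $\alpha_j$ be the integral of $(1+\cos\omega\sigma)/\int\Phi$ over the $j$th cell, and let $t_j=e^{\sigma_j}$. We have $\sum_j\alpha_j\le Cq\sqrt d$ and $|\Phi'|\le Cd$. Lemma 3 therefore gives a network with
$$\sup_\tau|h(e^\tau)-H(\tau)|\le Cq^2d^{3/2}n^{-1/4}\le e^{-3q}/8 .$$
Together with (9), this shows that $h\le3$ everywhere, that $h<1$ for $s\ge e^{3q}$, and that
$$|h(e^\tau)-1-a\cos(\omega\tau+\vartheta)|\le a/4\qquad(|\tau|\le q). \tag{10}$$

*Step 3: the loss.* Choose $T\ge e^{3q}$ satisfying Assumption 2. Let $E^*=\{h>1\}$, and take the budget $r=|E^*|$. Then $W^*=\int_{E^*}h\le3e^{3q}$. Every set $E$ with $|E|\le r$ satisfies
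$$W^*-\int_Eh\ \ge\ \int_{E\triangle E^*}|h-1| .$$

Suppose that $E$ is a union of $k\le q\omega/16$ intervals. The range $|\tau|\le q$ contains at least $q\omega/4$ disjoint open periods of the cosine. At least $q\omega/8$ of them contain no endpoint of $E$, so $1_E$ is constant on each of these.

By (10), $h-1\ge a/4$ on at least a third of each period, and $h-1\le-a/4$ on another third. When $1_E$ is constant on the period, one of these thirds lies in $E\triangle E^*$. In the variable $s$, that third has measure at least $2e^{-q}/\omega$. Therefore
$$W^*-W_k\ \ge\ \frac{q\omega}8\cdot\frac a4\cdot\frac{2e^{-q}}\omega\ \ge\ \frac{e^{-4q}}{16}\ \ge\ \frac{e^{-7q}}{48}W^*\ >\ e^{-8q}W^*\ \ge\ \varepsilon W^* .$$
Hence $k^*(n,\varepsilon)>q\omega/16\ge cq^{3/2}\sqrt d$, as required. ∎

## Appendix E: Proof of Theorem 3

**Part 1.** Put $K=\ln n$, $w=K^{-1/3}$, and
$$\gamma=e^w\Big/\int_{-w}^we^{-K(\cosh\tau-1)}\,d\tau,\qquad\Gamma_n=\gamma+5 .$$
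By Laplace's method, $\gamma\sim\sqrt{K/(2\pi)}$.

Write $\mathbf P_s=e^{-s\mathbf L}$ and $\bar{\mathbf P}_\sigma=\sigma^{-1}\int_0^\sigma\mathbf P_s\,ds$. We claim that, entrywise,
$$\mathbf P_s\le\gamma\,\bar{\mathbf P}_{\min\{se^w,T\}}+4\,\bar{\mathbf P}_T\qquad(0<s\le T). \tag{11}$$
Let $h(s)$ be one entry of $\mathbf P_s$, so that $h_\infty=1/n$. By (1), every entry of $\bar{\mathbf P}_T$ is at least $3/(8n)$. This proves (11) when $h(s)\le3/(2n)$.

Otherwise $s<T/4$ by (1), and so $se^w<T$. Pair $\tau$ with $-\tau$, and apply the arithmetic–geometric mean inequality and (2):
$$\int_0^{se^w}h\ \ge\ s\int_{-w}^wh(se^\tau)e^\tau\,d\tau\ \ge\ s\int_{-w}^wh(s)^{\cosh\tau}\,d\tau\ \ge\ \frac{se^w\,h(s)}\gamma .$$
The last step uses $h(s)\ge e^{-K}$. This proves (11).

Now let $u$ be the schedule of one channel as a function of the lag, scaled so that $u^{\max}=1$, and let $\rho=\int u>0$. For $\rho\le\sigma\le T$, consider the *push* that runs at rate $\rho/\sigma$ during the last $\sigma$ units of time. It respects the rate limit, costs the same as $u$, and shifts the opinions by $\rho\bar{\mathbf P}_\sigma\mathbf b$. By (11) and $\mathbf b\ge0$,
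$$\int_0^Tu(s)\mathbf P_s\mathbf b\,ds\le\rho\bar{\mathbf P}_\rho\mathbf b+\int_\rho^T\frac{u(s)}\rho\Big(\gamma\,\rho\bar{\mathbf P}_{\min\{se^w,T\}}\mathbf b+4\,\rho\bar{\mathbf P}_T\mathbf b\Big)ds .$$
The right side is the effect of a nonnegative combination of pushes with total weight at most $\Gamma_n$. Dividing this combination by $\Gamma_n$ gives the required ramp. We do this for each channel.

**Part 2.** Now let $K=\ln n-4\ln\ln n$ and $D=\lceil K^2\rceil$. Place $D$ agents on a path with edge weights $v=(D/K)^2$. Add a complete graph on all $n$ agents, with weights $1/n$. Let $\mathbf b$ and $\mathbf p$ be the indicators of the two ends of the path, and take unit cost and unit rate limit.

The path has eigenvalues $\lambda_j=4v\sin^2(\pi j/(2D))$ for $0\le j<D$. By Cramer's rule, its end-to-end heat kernel has Laplace transform $v^{D-1}/\prod_j(z+\lambda_j)$, a product form familiar from birth–death chains [10]. By (3),
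$$h(s)=Af(s)+(1-e^{-s})/n .$$
Here $f$ is the density of $X=\sum_jE_j/(1+\lambda_j)$, the $E_j$ are independent standard exponential variables, and $A=v^{D-1}/\prod_j(1+\lambda_j)$.

Define $\alpha>0$ by $2\cosh\alpha-2=1/v$, so that $\alpha\le K/D$. The Chebyshev identity $\prod_{j=1}^{D-1}(2\cosh\alpha-2\cos(\pi j/D))=\sinh(D\alpha)/\sinh\alpha$ gives
$$A=\frac{\sinh\alpha}{\sinh D\alpha}\ge\frac{e^{-K}}D\ge\frac{K^2}{2n}.$$

Let $\mu$ and $\sigma^2$ be the mean and variance of $X$. If $j/K\to x$, then $\lambda_j\to\pi^2x^2$, and always $\lambda_j\ge(2j/K)^2$. By dominated convergence,
$$\frac\mu K\to\int_0^\infty\frac{dx}{1+\pi^2x^2}=\frac12,\qquad\frac{\sigma^2}K\to\int_0^\infty\frac{dx}{(1+\pi^2x^2)^2}=\frac14 .$$
Every summand of $X$ has mean at most 1, so Lyapunov's central limit theorem applies. It yields $\sup f\ge(1-o(1))/(\sqrt{2\pi}\,\sigma)$. Take $T$ large enough to satisfy Assumption 2 and to contain the peak of $f$. For a sufficiently small budget $r$,
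$$W^*\ge(1-o(1))\,\frac{rA}{\sqrt{2\pi}\,\sigma}.$$

A ramp is nonincreasing in the lag, so it is a nonnegative combination of indicators of intervals $[0,t]$. Hence
$$W_{\rm ramp}\le r\Big(A\sup_{t>0}\frac{\mathbb P(X\le t)}t+\frac1n\Big).$$
Fix $0<\eta<1$. For $t\ge(1-\eta)\mu$, the ratio in the supremum is at most $1/((1-\eta)\mu)$. For smaller $t$, write $X=E_0+X'$ and use $\mathbb P(E_0\le t)\le t$. The ratio is then at most $\mathbb P(X'\le(1-\eta)\mu)$. This probability is $O(K^{-2})$, because $X'$ has fourth central moment $O(K^2)$.

Since $\eta$ is arbitrary and $1/n\le2A/K^2$, we obtain $W_{\rm ramp}\le(1+o(1))\,rA/\mu$. Finally,
$$\frac{W^*}{W_{\rm ramp}}\ge(1-o(1))\frac\mu{\sqrt{2\pi}\,\sigma}=(1-o(1))\sqrt{\frac{\ln n}{2\pi}}.\qquad∎$$
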